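# LIMIT LAWS FOR THE RECORD VALUE OF ANNEALING DIFFUSION PROCESSES

Claude

*Autonomous unpublished manuscript*

Let $M_t$ be the lowest value of $V-\inf V$ met up to time $t$ by the diffusion $dX_t=-\nabla V(X_t)\,dt+\sigma(t)\,dB_t$ in $\mathbb R^d$, $d\ge3$, started outside the set of minimizers. We assume the usual conditions on $V$ and logarithmic cooling above the critical constant. When $V$ is real analytic near its minimizers, we find the limit law of $M_t$, however degenerate they are. The law is Weibull if they have codimension at least three. In codimension two $\ln(1/M_t)$ has a Fréchet limit, and in codimension one $M_t$ eventually vanishes. The main step is an exact asymptotic equivalent for the Newtonian capacity of an increasing subanalytic family of compact sets.

*Key words and phrases.* Simulated annealing, record value, Weibull law, capacity, subanalytic sets.

## 1. Introduction

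Let $V\colon\mathbb R^d\to\mathbb R$, with $d\ge3$ and $\inf V=0$, and write $\operatorname{Argmin}V=\{V=0\}$. The annealing diffusion is the solution of

$$dX_t=-\nabla V(X_t)\,dt+\sigma(t)\,dB_t,\qquad X_0=x_0,\tag{1}$$

where $(B_t)$ is a Brownian motion and the temperature $\tau(t)=\sigma^2(t)/2$ decreases logarithmically. Put $Z(\tau)=\int e^{-V/\tau}dx$. Márquez [17] proved that, if $Z$ is regularly varying at $0$ with index $\delta/2$ for an integer $\delta$, then $2V(X_t)/\tau(t)$ converges weakly to $\chi^2(\delta)$. He observed that the resulting rate $1/\ln t$ is poor for optimization.

An optimizer, however, can keep the best point it has seen. We therefore ask for the counterpart of the chi-square law for the *record value*

$$M_t=\min_{s\le t}V(X_s).$$

For analytic potentials the regular variation of $Z$ is classical. We show that capacity takes the place of $Z$ for the record, and that it too is regularly varying for analytic potentials. Under assumptions A1 and A2 below, and for $V(x_0)>0$, the results are as follows.

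*Law of the record.* With $H(t)=\int_0^t\tau(s)Z(\tau(s))^{-1}ds$, uniformly in $\varepsilon\ge0$,

$$P(M_t>\varepsilon)-\exp\big(-H(t)\operatorname{Cap}\{V\le\varepsilon\}\big)\to0 .$$

*Capacity.* If $V$ is real analytic near $\operatorname{Argmin}V$, then, as $\varepsilon\to0$,

$$\operatorname{Cap}\{V\le\varepsilon\}\sim K\varepsilon^{\kappa}\Big(\ln\frac1\varepsilon\Big)^{m}\Big(\ln\ln\frac1\varepsilon\Big)^{n}.$$

*Weak convergence.* If in addition $\operatorname{Argmin}V$ has dimension at most $d-3$, the rescaled record has a Weibull limit of shape $\kappa$, and the point where it is attained converges in law.

The conditions on the potential are those of [17].

**A1** (The potential). $V$ is of class $C^2$, tends to infinity at infinity, and its critical set has finitely many connected components. For some constant $C$,

$$\Delta V\le|\nabla V|^2+C,\qquad V\le C(|\nabla V|^2+1).$$

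*Symbols.* $C$ is a positive constant that may change from line to line. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $C^{-1}g\le f\le Cg$. The mass of a positive measure $\mu$ is $|\mu|$, and $\Rightarrow$ denotes weak convergence. Throughout, $L=\ln(1/\varepsilon)$ and $k=d-2$.

Section 1.1 collects the results we use and Section 1.2 states the theorems. They are proved in Sections 2, 3 and 4.

### 1.1. Previous results

**1.1.1. *Gibbs distributions.*** Under A1, $Z(\tau)$ is finite. Let $G_\tau=Z(\tau)^{-1}e^{-V/\tau}dx$ and

$$\Lambda=2\sup_{x,y}\Big(\inf_\gamma\max_\gamma V-V(x)-V(y)\Big),$$

where $\gamma$ runs over the paths from $x$ to $y$. The best constant in the inequality $\operatorname{gap}(\tau)\operatorname{Var}_{G_\tau}f\le\tau\int|\nabla f|^2dG_\tau$ satisfies

$$2\tau\ln\operatorname{gap}(\tau)\to-\Lambda\qquad(\tau\to0);\tag{2}$$

see [10], [11] and formula (8) of [17]. If $V$ is real analytic near $\operatorname{Argmin}V$, then [21]

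$$Z(\tau)\sim K_0\,\tau^{\delta/2}(\ln(1/\tau))^{\nu},\tag{3}$$

with $K_0>0$, a rational $\delta>0$ and an integer $\nu\ge0$.

**1.1.2. *Newtonian capacity.*** We refer to [15]. Let $\omega$ be the area of the unit sphere and $N(x)=|x|^{-k}/(k\omega)$. A measure $\mu$ has potential $N\mu=N*\mu$ and energy $I(\mu)=\int N\mu\,d\mu$. The energy is a positive definite quadratic form.

For compact $A$, $\operatorname{Cap}A$ is the largest mass of a measure on $A$ whose potential is at most $1$. The maximizer $\mu_A$ is carried by $\partial A$, and $N\mu_A=1$ quasi-everywhere on $A$, that is, outside a polar set. For a positive measure $\mu$,

$$|\mu|\ge a\operatorname{Cap}A\quad\text{if }N\mu\ge a\text{ quasi-everywhere on }\partial A,\tag{4}$$

$$|\mu|^2\le I(\mu)\operatorname{Cap}A\quad\text{if }\mu\text{ is carried by }A\text{ and has finite energy}.\tag{5}$$

Lipschitz images of $\mathbb R^k$ are polar. If $I(\mu)<\infty$, then $N\mu$ belongs to the homogeneous Sobolev space $\dot H^1$, and $\int\nabla N\mu\cdot\nabla g\,dx=\int g\,d\mu$ for every quasi-continuous $g\in\dot H^1$.

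**1.1.3. *Subanalytic sets.*** "Subanalytic" always means globally subanalytic. A family indexed by $\varepsilon$ is subanalytic if it is so jointly in $\varepsilon$ and the other variables. We use four theorems.

**(S1)** *Regular vectors* (Valette [19]). Let $(E_\varepsilon)$ be a subanalytic family of subsets of $\mathbb R^l$ with empty interior. There is a subanalytic family of homeomorphisms $h_\varepsilon$ of $\mathbb R^l$ such that $h_\varepsilon(E_\varepsilon)$ lies in the union of the graphs of finitely many subanalytic families of functions $\xi_{i,\varepsilon}\colon\mathbb R^{l-1}\to\mathbb R$. The maps $h_\varepsilon$, $h_\varepsilon^{-1}$ and $\xi_{i,\varepsilon}$ are Lipschitz, uniformly in $\varepsilon$.

**(S2)** *Preparation* (Lion and Rolin [16]). Let $\theta(x,s)$ be subanalytic, with $s$ real. On each cell of a finite partition,

$$\theta=a(x)|s-\xi(x)|^{r}\,U(\psi(x,s)).$$

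Here $\psi$ is bounded with components $b_i(x)|s-\xi(x)|^{r_i}$, the function $U$ is analytic and positive near the closure of the range of $\psi$, the functions $a,b_i,\xi$ are subanalytic, and the exponents are rational. Differentiating, we get finitely many subanalytic $\xi_i$ such that, for every $x$ and almost every $s$,

$$|\partial_s\theta|\,\min_i|s-\xi_i(x)|\le C|\theta| .\tag{6}$$

**(S3)** *Rectilinearization* (Cluckers and Miller [5], Theorem 1.5, without parameters). Consider finitely many subanalytic functions on a subanalytic set. Up to a null set, this set is a finite disjoint union of images, under subanalytic analytic diffeomorphisms, of sets $B\times(0,1)^l$ with $B$ bounded, open and subanalytic. In these coordinates each function, and the Jacobian, is the product of a constant, a monomial in the last $l$ variables with rational exponents, and a positive continuous function on $\overline B\times[0,1]^l$.

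**(S4)** *Volumes* (Comte, Lion and Rolin [6]). If $f\ge0$ is subanalytic and $\int f(L,x)\,dx$ is finite, this integral is a polynomial in subanalytic functions of $L$ and their logarithms. If it is positive for large $L$, Puiseux expansion shows that it is equivalent to $KL^m(\ln L)^n$ as $L\to\infty$, with $K>0$, $m\in\mathbb Q$ and $n\in\mathbb N$.

### 1.2. Statement of the results

**A2** (The schedule and the starting point). $\sigma^2(t)=c/\ln(t+t_0)$, with $c>\Lambda$ and $\ln t_0>c/2$. Moreover $V(x_0)>0$.

**1.2.1. *Law of the record.*** The first two statements need no further regularity.

**PROPOSITION 1.** *Assume A1 and A2. There are $\eta>0$ and $C$ such that, for large $t$ and every compact set $A\subset\{V\le t^{-2\eta}\}$,*

$$\big|P(X_s\notin A\text{ for all }s\le t)-e^{-H(t)\operatorname{Cap}A}\big|\le Ct^{-\eta}\ln t .$$

**THEOREM 1.** *Under A1 and A2, for large $t$,*

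$$\sup_{\varepsilon\ge0}\big|P(M_t>\varepsilon)-e^{-H(t)\operatorname{Cap}\{V\le\varepsilon\}}\big|\le Ct^{-\eta}\ln t .$$

**1.2.2. *Capacity and weak convergence.*** To deduce a Weibull law from Theorem 1, it is not enough to know the capacity up to constant factors. One needs the limit of $\operatorname{Cap}\{V\le a\varepsilon\}/\operatorname{Cap}\{V\le\varepsilon\}$. The next theorem provides it.

**THEOREM 2.** *Let $(A_\varepsilon)_{0<\varepsilon\le\varepsilon_0}$ be an increasing subanalytic family of compact subsets of $\mathbb R^d$, $d\ge3$, each of positive capacity. Then, as $\varepsilon\to0$,*

$$\operatorname{Cap}A_\varepsilon\sim K\varepsilon^\kappa L^m(\ln L)^n,\tag{7}$$

*where $K>0$ and $\kappa\ge0$ is rational. Either $(m,n)=(-1,0)$, or $m$ is a nonnegative integer and $n\in\{0,1\}$.*

**A3** (Analyticity). $V$ is real analytic in a neighborhood of $\operatorname{Argmin}V$.

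Under A1 and A3, Theorem 2 applies to $A_\varepsilon=\{V\le\varepsilon\}$ for small $\varepsilon$. This defines $K,\kappa,m,n$ in what follows. By (3),

$$H(t)\sim K_0^{-1}\,t\,(2c^{-1}\ln t)^{\delta/2-1}(\ln\ln t)^{-\nu}.$$

Let $\mathcal E$ be an exponential random variable with mean $1$.

**THEOREM 3.** *Assume A1, A2 and A3.*

(i) *If $\dim\operatorname{Argmin}V\le d-3$, then $\kappa>0$ and*

$$K\kappa^{-m}H(t)(\ln t)^m(\ln\ln t)^n\,M_t^{\kappa}\Rightarrow\mathcal E .$$

(ii) *If $\dim\operatorname{Argmin}V=d-2$, then $(\kappa,m,n)=(0,-1,0)$ and*

$$KH(t)/\ln(1/M_t)\Rightarrow\mathcal E .$$

(iii) *If $\dim\operatorname{Argmin}V\ge d-1$, then almost surely $M_t=0$ for large $t$.*

Let $Y_t$ be the first point of the path $(X_s)_{s\le t}$ at which $V$ equals $M_t$.

**THEOREM 4.** *In cases* (i) *and* (ii) *of Theorem 3, the measures $\mu_{A_\varepsilon}/\operatorname{Cap}A_\varepsilon$ converge weakly to a probability $\pi$ on $\operatorname{Argmin}V$, and $Y_t\Rightarrow\pi$.*

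By conditioning, Theorems 3 and 4 extend to every initial law that does not charge $\operatorname{Argmin}V$.

REMARK 1. (a) Suppose that the Hessian is positive definite at every minimizer $z$, and put $E_z=\{x:\langle D^2V(z)x,x\rangle\le2\}$. By scaling,

$$P\big(M_t>a\,\tau(t)\,t^{-2/(d-2)}\big)\to\exp\Big(-a^{(d-2)/2}\,\frac{\sum_z\operatorname{Cap}E_z}{\Gamma(1+d/2)\sum_z\operatorname{vol}E_z}\Big).$$

Here $\pi(z)$ is proportional to $\operatorname{Cap}E_z$. The limit law of $X_t$, which is Hwang's measure [9], is proportional to $\operatorname{vol}E_z$.

(b) These two laws may be mutually singular. Let $d=3$ and let $V$ have two minimizers, near which it is a translate of $x^6+y^6+z^6$ and of $x^2+y^2+z^8$, respectively. Their contributions to $Z$ have orders $\tau^{1/2}$ and $\tau^{9/8}$. Their contributions to the capacity have orders $\varepsilon^{1/6}$ and $\varepsilon^{1/8}/L$, by comparison with a ball and a prolate spheroid. Hence $X_t$ converges in probability to the first minimizer and $Y_t$ to the second.

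(c) The iterated logarithm in (7) does occur. For $V=y_1^4y_2^4+y_1^{12}+y_2^{12}+z_1^6+z_2^6$ on $\mathbb R^4$, we show in Section 4.3 that $(\kappa,m,n)=(1/4,0,1)$.

**1.2.3. *Comments.*** Polynomial tail bounds for the current value $V(X_t)$ are proved in [18]. Wang and Zhu [20] treat singular minima and obtain the probabilities of the wells and the order of the moments of $V(X_t)$. Hitting times for Langevin algorithms are bounded in [22]. Kontoyiannis and Meyn [14] use the best state of Langevin paths at fixed temperature to start a gradient flow. For independent random search, the Weibull law of the record is classical and depends on volumes [7]. We know of no earlier limit law for the record of (1).

The closest result to Theorem 2 that we know is due to Kaiser [13]. He proved that the capacity density $\lim_{\varepsilon\to0}\varepsilon^{2-d}\operatorname{Cap}(A\cap B(x,\varepsilon))$ of a subanalytic set exists. Theorem 2 allows any increasing subanalytic family, and gives the exact order even when such a density is zero. It is the analogue for capacity of the volume asymptotics of [6], in which neither $1/L$ nor $\ln L$ can appear.

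Several ideas in the proofs are borrowed. Lemma 1 follows the $L^2$ method of Holley, Kusuoka and Stroock [8]. The principle that rare sets are hit at nearly exponential times is well known for homogeneous processes [2]. Approximating capacity by the resolvent of an integral operator goes back to Kac [12], and Lemma 3 is in the spirit of Aikawa's quasiadditivity of capacity [1]. Our contribution is a measure on $\partial A_\varepsilon$ for which this approximation is uniform in $\varepsilon$ and the operator stays bounded. Capacity is then approximated by finitely many integrals that real analytic geometry can evaluate.

In general we obtain $K$ and $\pi$ as limits, without a closed form. The results concern the whole continuous path, and we make no claim about time discretizations or about $c\le\Lambda$.

## 2. Proof of the law of the record

In this section $\beta=1/\tau$, $G^t=G_{\tau(t)}$ and $\mathcal L_t=\tau(t)\Delta-\nabla V\cdot\nabla$. The filtration is $(\mathcal F_t)$. Fix $\alpha>0$ such that $1-4\alpha>\Lambda/c$.

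### 2.1. Loss of memory

**LEMMA 1.** *For large $s$, all $u\ge s+s^{1-2\alpha}$, all $\Omega\in\mathcal F_s$ and all bounded Borel $\phi$,*

$$\big|E[\mathbf 1_\Omega\,\phi(X_u)]-P(\Omega)G^u(\phi)\big|\le C\|\phi\|_\infty s^{-\alpha}.$$

PROOF. STEP 1. Since $\tau(0)<1$, A1 gives $\mathcal L_tV\le C-V/C$. Hence there is no explosion, $\sup_tE[V(X_t)]<\infty$, and $P(V(X_s)>s^\alpha)\le Cs^{-\alpha}$.

By the Markov property we may therefore start at time $s$ from a point $x$ with $V(x)\le s^\alpha$. Let $f_t$ be the density of $X_t$ with respect to $G^t$, and let $y(t)=\int f_t^2\,dG^t$. It suffices to prove $y(u)-1\le Cs^{-4\alpha}$.

STEP 2. By Girsanov's theorem and Itô's formula, the law of the path on $[s,s+1]$ has the density

$$\exp\Big(-\tfrac12\big[\beta(t)V(X_t)\big]_s^{s+1}+\int_s^{s+1}\big(\tfrac12\Delta V+\tfrac12\beta'V-\tfrac14\beta|\nabla V|^2\big)(X_t)\,dt\Big)$$

with respect to the law without drift. For large $s$, A1 bounds the integrand from above by a constant. Thus the Lebesgue density of $X_{s+1}$ is at most $Ce^{(\beta(s)V(x)-\beta(s+1)V)/2}$ times a Gaussian density whose variance has order $\tau(s)$. It follows that

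$$y(s+1)\le C\beta(s)^{d/2}e^{\beta(s)V(x)}\le\exp(Cs^\alpha\ln s).$$

STEP 3. For $f\in H^1$ with compact support, integration by parts gives

$$\int|\nabla V|^2f^2\,dG^t=\tau\int\big(f^2\Delta V+2f\,\nabla V\cdot\nabla f\big)\,dG^t .$$

With A1 and Young's inequality this yields, for $\tau\le1/4$,

$$\int Vf^2\,dG^t\le C\int f^2\,dG^t+C\tau^2\int|\nabla f|^2dG^t.\tag{8}$$

Suppose first that the process is killed on leaving a large ball. The energy identity for the forward equation is

$$y'=-2\tau\int|\nabla f_t|^2dG^t+\beta'\int\big(V-G^t(V)\big)f_t^2\,dG^t .$$

We have $\beta'\le C/t$ and $\int f_t\,dG^t\le1$. By (2), $\operatorname{gap}(\tau(t))\ge t^{4\alpha-1}$ for large $t$. Hence (8) gives

$$y'\le-t^{4\alpha-1}(y-1)+Cy/t .$$

For a suitable $C_1$, the right side is at most $-\frac12t^{4\alpha-1}(y-1)$ whenever $y-1\ge C_1s^{-4\alpha}$. Since $\int_{s+1}^ut^{4\alpha-1}dt\ge s^{2\alpha}/C$, Step 2 gives $y(u)-1\le C_1s^{-4\alpha}$. The constants do not depend on the ball, so monotone convergence removes the killing. □

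### 2.2. Proof of Proposition 1

Put $\eta=\alpha/(2d+4)$, $r=t^{-\eta}$ and $\ell=t^{1-2\alpha}$. Let $\mu$ be the multiple of $\mu_A$ with mass $\min(\operatorname{Cap}A,t^{\eta-1})$. Let $\zeta$ be the hitting time of $A$, and put $F(u)=P(\zeta>u)$.

Since $V\ge0$ is $C^2$, we have $|\nabla V|^2\le CV$ on compact sets. So $|\nabla V|\le Cr$ and $V\le Cr^2$ within distance $r$ of $A$. For large $t$ this neighborhood does not contain $x_0$, and on it $\beta(s)|\nabla V|\le1$ and $\beta(s)V\le r$ for all $s\le t$. Note also that $\tau^{d/2}/C\le Z(\tau)\le C$ for $\tau\le1$.

STEP 1 (Two barriers). Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define

$$N_\pm(x)=\frac1\omega\int_{|x|}^\infty v^{1-d}e^{\pm v}\chi(v/r)\,dv,\qquad\varphi(x)=-\frac{\chi'(|x|/r)}{\omega r|x|^{d-1}} .$$

Then $\varphi$ is a probability density bounded by $Cr^{-d}$. Away from the origin,

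$$\Delta N_\pm=\mp|\nabla N_\pm|+e^{\pm|x|}\varphi .$$

Moreover $0\le N_-\le N$ and $N-Cr^{-d}\le N_+\le e^rN$.

Put $h_\pm=N_\pm*\mu$ and $\phi=\varphi*\mu$. These functions vanish at distance more than $r$ from $A$. Outside $A$, for $s\le t$,

$$\mathcal L_sh_-\ge e^{-r}\tau(s)\phi,\qquad\mathcal L_sh_+\le e^{r}\tau(s)\phi .$$

We also have $h_-\le1$, $\int h_-\,dx\le C|\mu|$ and $\|\phi\|_\infty\le Ct^{(d+1)\eta-1}$. If $\mu=\mu_A$, then $h_+\ge1-Cr$ quasi-everywhere on $A$.

STEP 2 (Itô's formula). For $u\le t$ put

$$J(u)=\int_0^u\tau(s)\,E[\phi(X_s)\mathbf 1_{\zeta>s}]\,ds .$$

Stop the process at distance $1/j$ from $A$, apply Itô's formula to $h_-$, and let $j\to\infty$. This gives

$$e^{-r}J(u)\le1-F(u)+E[h_-(X_u)]\le2.\tag{9}$$

Suppose now that $\mu=\mu_A$. The function $h_+$ is lower semicontinuous, and by Girsanov's theorem $X$ does not hit polar sets at positive times. The same argument, with Fatou's lemma, gives

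$$(1-Cr)(1-F(u))\le e^rJ(u).$$

For $u\le2\ell$ we have $J(u)\le2\ell\|\phi\|_\infty\le Cr$. For $u\ge2\ell$, Lemma 1 gives $E[h_-(X_u)]\le Cr$. Therefore, if $\mu=\mu_A$,

$$1-F(u)=J(u)+O(r)\qquad(u\le t).\tag{10}$$

STEP 3 (A renewal equation). For $s\ge2\ell$, replace $\mathbf 1_{\zeta>s}$ by $\mathbf 1_{\zeta>s-\ell}$ in $J$ and apply Lemma 1. We have $\int_{2\ell}^t(F(s-\ell)-F(s))\,ds\le\ell$ and $\ell^{-\alpha}\le t^{-\alpha/2}$. Hence

$$\Big|J(u)-\int_0^uF(s)\tau(s)G^s(\phi)\,ds\Big|\le C\|\phi\|_\infty\big(\ell+t^{1-\alpha/2}\big)\le Cr .$$

Now $G^s(\phi)=(1+O(r))|\mu|/Z(\tau(s))$, and $J$ is bounded by (9). So

$$J(u)=|\mu|\int_0^uF\,dH+O(r).\tag{11}$$

Suppose that $\mu=\mu_A$, and put $\Phi(u)=1-|\mu|\int_0^uF\,dH$. By (10) and (11), $F=\Phi+O(r)$, so that $\Phi'=-|\mu|H'(\Phi+O(r))$. Variation of constants gives $\Phi=e^{-|\mu|H}+O(r)$, as required.

Otherwise $\operatorname{Cap}A>|\mu|=t^{\eta-1}$. Then (9) and (11) give $F(t)\le C/(|\mu|H(t))$, and $e^{-H(t)\operatorname{Cap}A}$ obeys the same bound. Since $H(t)\ge t/(C\ln t)$, this bound is $O(r\ln t)$. □

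### 2.3. Proof of Theorem 1

For $\varepsilon\le r^2$, apply Proposition 1 to $A=\{V\le\varepsilon\}$. For $\varepsilon>r^2$, both terms in the theorem are bounded by their values at $r^2$. The set $\{V\le r^2\}$ contains a ball of radius $r/C$, so $H(t)\operatorname{Cap}\{V\le r^2\}\ge\sqrt t$ for large $t$. Both values are therefore $O(r\ln t)$. □

## 3. Proof of the capacity asymptotics

In Section 3.1 we cut $\partial A_\varepsilon$ into simple pieces and put a measure on each. In Sections 3.2 and 3.3 we approximate the capacity by a continuous function of a bounded operator. Section 3.4 evaluates the moments of this operator, and Section 3.5 concludes.

### 3.1. Fins

A *fin with constant $C_0\ge1$* consists of a $1$-Lipschitz function $\theta\colon\mathbb R^k\to[0,\infty)$, a nonempty closed set $W\subset\mathbb R^k$ and a $C_0$-bi-Lipschitz embedding $\Psi\colon\mathbb R^{k+1}\to\mathbb R^d$, such that

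$$|\nabla\theta|\le C_0\,\theta/\operatorname{dist}(\cdot,W)\quad\text{almost everywhere},\tag{12}$$

$$\int_{B(y,s)}\operatorname{dist}(y',W)^{-1/2}dy'\le C_0\,s^{k-1/2}\quad\text{for every ball}.\tag{13}$$

Its *surface* is $\Sigma=\Psi(\{(y,z):0<z<\theta(y)\})$. Put

$$\rho=\theta+\operatorname{dist}(\cdot,W),\qquad\lambda=\ln(1+\rho/\theta)\ge\ln2 .$$

The *measure* of the fin is the image under $\Psi$ of

$$\mathbf 1_{\{0<z<\theta(y)\}}\,\frac{dy\,dz}{\theta(y)\lambda(y)} .$$

Locally, $\Sigma$ is a strip of width $\theta$ that extends over a distance $\rho$ in $k$ directions. The factor $1/\lambda$ is the order of its capacity per unit of $k$-dimensional volume. We regard $\theta,\rho,\lambda$ also as functions on $\Sigma$.

**LEMMA 2.** *In the setting of Theorem 2, $\partial A_\varepsilon$ is the union of a polar set and of the surfaces of finitely many fins. Their number and their constant do not depend on $\varepsilon$, and their data are subanalytic families.*

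PROOF. We omit $\varepsilon$, as all constructions are subanalytic and uniform in it. By (S1), $\partial A$ is a finite union of images of compact sets $E\subset\mathbb R^{k+1}$ under bi-Lipschitz embeddings of $\mathbb R^{k+1}$. Applying (S1) again, we may assume that $\partial E$ lies in the graphs of Lipschitz functions $\xi_1\le\dots\le\xi_j$ on $\mathbb R^k$. The images of these graphs are polar.

Every component of the complement of the graphs lies inside $E$ or outside it. The top and bottom components are unbounded, so they lie outside. Let $D_i$ be the union of those components of $\{\xi_i<\xi_{i+1}\}$ over which the band $\{\xi_i(y)<z<\xi_{i+1}(y)\}$ lies in $E$.

The function $\theta=(\xi_{i+1}-\xi_i)\mathbf 1_{D_i}$ is Lipschitz, because $\xi_{i+1}=\xi_i$ on $\partial D_i$. The shear $z\mapsto z-\xi_i(y)$ maps the band over $D_i$ onto $\{0<z<\theta(y)\}$. After rescaling $z$, the function $\theta$ is $1$-Lipschitz.

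Apply (6) to $\theta$ in each of the $k$ coordinates, and let $W$ be the closure of the union of the graphs so obtained. Then (12) holds and $W$ has empty interior. Inequality (13) holds for a finite union of Lipschitz graphs, and it is preserved by bi-Lipschitz maps up to a change of constant. So (S1) gives it for $W$. □

We shall need a local estimate for the measure $w$ of a fin. Let $x\in\Sigma$, let $\theta,\rho,\lambda$ denote the values at $x$, and put $c_0=1/(16C_0)$. Then the three functions are comparable to these values on $\Sigma\cap B(x,c_0\rho)$, and

$$w(B(x',s))\asymp\frac{s^{k+1}}{(s+\theta)\lambda}\qquad\big(x'\in\Sigma\cap B(x,c_0\rho),\ 0<s\le2c_0\rho\big).\tag{14}$$

The constants depend only on $d$ and $C_0$.

To see this, let $\theta(y)>0$ and $|y'-y|\le\rho(y)/4$. Then $|y'-y|$ is at most $\theta(y)/2$ or at most $\operatorname{dist}(y,W)/2$. We get $\theta(y')\asymp\theta(y)$ from the Lipschitz bound in the first case and from (12) in the second. As $\rho$ is $2$-Lipschitz, the same comparison holds for $\rho$ and then for $\lambda$.

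Next let $0<z<\theta(y)$ and $s\le\rho(y)/4$. The ball of radius $s$ about $(y,z)$ meets each segment $\{y'\}\times(0,\theta(y'))$ in length at most $\min(2s,\theta(y'))$. The length is at least $\min(s/4,\theta(y'))$ when $|y'-y|\le s/4$. Integrating in $y'$ and applying $\Psi$ gives (14).

### 3.2. A bounded operator

**LEMMA 3.** *Let $w$ be the sum of the measures of finitely many fins with constant $C_0$. The operator $Tf=N(fw)$ is symmetric and nonnegative on $L^2(w)$. Its norm is bounded in terms of $d$, $C_0$ and the number of fins.*

PROOF. We have $\langle f,Tf\rangle=I(fw)$, and $I^{1/2}$ is a norm. So it is enough to bound $T$ for one fin. By Schur's test, it suffices to prove $T(\rho^{-1/2})\le C\rho^{-1/2}$ on $\Sigma$.

Fix $x\in\Sigma$. By (14), the ball $B(x,c_0\rho)$ contributes at most

$$C\rho^{-1/2}\Big(\int_0^{\rho}\frac{ds}{(s+\theta)\lambda}+\frac1\lambda\Big)\le C\rho^{-1/2}.$$

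The marginal of $w$ in the variable $y$ has density at most $1/\ln2$. Hence, by (13), the shell $s\le|x'-x|<2s$ contributes at most $Cs^{-k}s^{k-1/2}=Cs^{-1/2}$. Summing over $s=2^jc_0\rho$, $j\ge0$, completes the proof. □

### 3.3. Approximation of the capacity

**LEMMA 4.** *Let $A$ be compact, and let $\partial A$ be the union of a polar set and of the surfaces of finitely many fins with constant $C_0$. Define $w$ and $T$ as in Lemma 3. There are $C,\alpha_0>0$, depending only on $d$ and $C_0$, such that for all $q\ge1$,*

$$(1-Cq^{-\alpha_0})\operatorname{Cap}A\le\big\langle1,\,q(1+qT)^{-1}1\big\rangle_{L^2(w)}\le\operatorname{Cap}A .$$

PROOF. STEP 1 (Upper bound). The surfaces are bounded, so $w$ is finite. Put $u=(1+qT)^{-1}1$ and $\mu=quw$. The middle term is $\mu(\mathbb R^d)$.

We have $u=1-N\mu$ almost everywhere for $w$, and we extend $u$ to $\mathbb R^d$ by this formula. By Lemma 3, $\mu$ has finite energy. Therefore

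$$\int\nabla u\cdot\nabla g\,dx=-q\int ug\,dw\qquad(g\in\dot H^1).\tag{15}$$

Taking $g=(N\mu-1)^+$ gives $\int|\nabla g|^2=-q\int g^2dw$, so $g=0$. Hence $\mu\ge0$, and $N\mu\le1$ everywhere by lower semicontinuity. This proves the upper bound, and shows that $u$ is subharmonic with values in $[0,1]$.

By (4), it remains to prove that $u\le Cq^{-\alpha_0}$ on each surface.

STEP 2 (A local potential). Fix a fin, with measure $w_1\le w$, and a point $x$ of its surface. With $\theta,\rho,\lambda$ evaluated at $x$, put

$$\psi(s)=\lambda^{-1}\ln(1+s/\theta).$$

This function is increasing and concave, with $\psi(0)=0$ and $\psi(\rho)=1$. Let $R\le c_0\rho$ and define $R'$ by $\psi(R')=\psi(R)/8$. By concavity $\psi(R/4)\ge\psi(R)/4$, so $R'<R/4$.

Let $U\in H_0^1(B(x,R))$ be the Green potential of $w_1$ in $B(x,R)$. By (14), the restriction of $w_1$ to this ball gives mass at most $Cs^{k+1}\psi'(s)$ to any ball of radius $s\le R$. Hence, with some $C_1\ge1$,

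$$U\le C\big(\psi(R)+R\psi'(R)\big)\le C_1\psi(R).$$

On $B(x,R/4)$ the Green function is at least $N/3$. So the lower bound in (14) gives, on $B(x,R')$,

$$U\ge\frac1C\int_{R'}^{R/4}w_1(B(x,s))\,s^{-k-1}ds\ge\frac{\psi(R/4)-\psi(R')}C\ge\frac{\psi(R)}C .$$

STEP 3 (Decay from one scale to the next). Put $S(R)=\sup_{B(x,R)}u$ and suppose that $q\psi(R)\ge1$. In $B(x,R)$ define

$$v=S(R)\Big(1-\frac U{2C_1\psi(R)}\Big)\ge\frac{S(R)}2,\qquad g=(u-v)^+ .$$

The function $g$ lies between $0$ and a multiple of $U$, so $g\in H^1_0(B(x,R))$. By (15),

$$\int|\nabla g|^2dx=-q\int ug\,dw+\frac{S(R)}{2C_1\psi(R)}\int g\,dw_1\le0,$$

because $u\ge S(R)/2$ where $g>0$. Thus $u\le v$ almost everywhere. Since $u$ is subharmonic, Step 2 gives

$$S(R')\le(1-c_1)S(R),$$

where $c_1\in(0,1)$ depends only on $d$ and $C_0$.

Start from $R=c_0\rho$, for which $\psi(R)\ge c_0$, and iterate. Each step divides $\psi$ by $8$, so at least $\log_8(c_0q)$ steps are allowed. Therefore $u(x)\le Cq^{-\alpha_0}$. □

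### 3.4. Integrals with logarithms in the denominator

Because of the factor $1/\lambda$, the moments of $T$ are not covered by (S4). The following lemma replaces it.

**LEMMA 5.** *Let $f\ge0$, $g\in(0,1]$ and $h_1,\dots,h_p\ge2$ be subanalytic functions on a subanalytic set. Suppose that*

$$J(\varepsilon)=\int_{\{g\le\varepsilon\}}\frac{f\,dx}{\ln h_1\cdots\ln h_p}\le C\varepsilon\qquad(0<\varepsilon\le1).$$

*Then either $J$ vanishes near $0$, or $J(\varepsilon)\sim K\varepsilon^\kappa L^m(\ln L)^n$ with $K>0$, $\kappa,m\in\mathbb Q$, $\kappa\ge1$ and $n\in\mathbb N$. If $p=1$, then $(m,n)$ is one of the pairs allowed in Theorem 2.*

PROOF. STEP 1 (Logarithmic coordinates). The conclusion is stable under finite sums, so we consider one piece of (S3) on which $f\ne0$. Writing the last $l$ variables as $e^{-s_j}$, we get

$$J=\int_B\int_{\mathbb R_+^l}\mathbf 1_{\{b\cdot s+\gamma_0\ge L\}}\,\frac{e^{-a\cdot s}\,U}{\prod_{i=1}^p(c_i\cdot s+\gamma_i)}\,ds\,dv .$$

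Here $U>0$ and the $\gamma_i$ are continuous functions of $(v,e^{-s})\in\overline B\times[0,1]^l$, and $a,b,c_i\in\mathbb Q^l$. Since $g\le1$ and $h_i\ge2$, the vectors $b$ and $c_i$ have nonnegative entries. Moreover

$$\frac U{\prod_i(c_i\cdot s+\gamma_i)}\asymp\Pi(s):=\prod_i(1+c_i\cdot s)^{-1}.$$

If $b=0$, then $J$ vanishes near $0$. Otherwise let $\kappa=\min\{a_j/b_j:b_j>0\}$. Testing the hypothesis on unit cubes far along the $j$th axis gives $a_j\ge b_j$ for every $j$. So $\kappa\ge1$ and $a_j\ge\kappa b_j$ for every $j$.

Write $s=(s',s'')$, where $s'$ consists of the $l'$ coordinates with $a_j=\kappa b_j$. With $z=b\cdot s-L$,

$$e^{\kappa L}e^{-a\cdot s}=e^{-\kappa z-a''\cdot s''},\tag{16}$$

where $a''$ has positive entries. On the domain of integration $z$ is bounded below.

STEP 2 (Order of magnitude and truncation). The image of $\Pi(s',0)\,ds'$ under $s'\mapsto b\cdot(s',0)$ has the density

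$$Q(r)=r^{l'-1}\int_\Delta\Pi(r\xi,0)\,d\xi,\qquad\Delta=\{\xi\ge0:b\cdot(\xi,0)=1\},$$

for a suitably normalized surface measure $d\xi$. Since $J(1)<\infty$, $Q$ is locally integrable on $[0,\infty)$. The formula shows that

$$Q(r')\le\max(r'/r,\,r/r')^{l+p}\,Q(r).$$

Consequently, for $L\ge1$ and $R\ge1$,

$$\int_{r>0,\ |r-L|\le R}Q(r)\,dr\le CR^{l+p+1}Q(L).$$

Indeed, the range $r<1$ is present only if $L\le R+1$, and it contributes at most $CQ(1)\le CL^{l+p}Q(L)$.

Now $\Pi(s)\le\Pi(s',0)$. By (16), the region $j\le|z|+|s''|<j+1$ therefore contributes at most $Ce^{-j/C}Q(L)$ to $e^{\kappa L}J$. On the other hand, the region

$$|s''|\le1,\qquad0\le b\cdot(s',0)-L-\sup|\gamma_0|\le1$$

contributes at least $Q(L)/C$. Hence

$$e^{\kappa L}J\asymp Q(L).\tag{17}$$

Moreover, restricting the integral to $|z|+|s''|\le R$ causes a relative error that tends to $0$ as $R\to\infty$, uniformly in $L\ge1$.

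STEP 3 (The equivalent). Fix a small $\eta>0$. By the Stone–Weierstrass theorem, $U$ and the $\gamma_i$ are uniformly within $\eta$ of polynomials in $v$ and the $(1+s_j)^{-1}$. Let $\tilde J(L)$ be the integral formed with these polynomials. Then

$$(1-C\eta)\tilde J(L+\eta)\le J(e^{-L})\le(1+C\eta)\tilde J(L-\eta).$$

Step 2 applies to $\tilde J$ as well, so we may truncate it with relative error at most $\eta$. After truncation, the exponent on the right of (16) ranges over a bounded interval, on which the exponential is subanalytic. The integrand of the truncated $e^{\kappa L}\tilde J(L)$ is thus subanalytic in $(L,v,s)$. By (S4), its integral is equivalent to some $K_\eta L^m(\ln L)^n$.

By (17), $m$ and $n$ do not depend on $\eta$. The upper and lower limits of $e^{\kappa L}J/(L^m(\ln L)^n)$ are positive and finite, and their ratio is at most $1+C\eta$. Letting $\eta\to0$ proves the equivalent.

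STEP 4 (The case $p=1$). The function $1/(1+s)$ is not integrable on $\mathbb R_+$, so the finiteness of $Q$ forces $b_j>0$ for all coordinates of $s'$. Thus $\Delta$ is a simplex of dimension $l'-1$, and

$$Q(L)=L^{l'-1}\int_\Delta\frac{d\xi}{1+L\,c_1\cdot(\xi,0)} .$$

This has order $L^{l'-1}$ if the linear form in the denominator is zero. It has order $L^{l'-2}\ln L$ if $l'\ge2$ and the form has exactly one nonzero coefficient. In all other cases it has order $L^{l'-2}$. We conclude by (17). □

### 3.5. Proof of Theorem 2

We may assume $\varepsilon_0\le1$. Let $w_\varepsilon$ and $T_\varepsilon$ be given by Lemmas 2 and 3, so that $\|T_\varepsilon\|\le C_2$ for all $\varepsilon$. For $p\ge1$ put

$$S_p(\varepsilon)=\langle1,T_\varepsilon^{p-1}1\rangle=\int N(x_1-x_2)\cdots N(x_{p-1}-x_p)\,w_\varepsilon(dx_1)\cdots w_\varepsilon(dx_p).$$

Then $S_1=|w_\varepsilon|$ and $S_p\le C_2^{p-1}S_1$. By (5), $S_1\le C_2\operatorname{Cap}A_\varepsilon$. Lemma 4 with one large value of $q$ gives $\operatorname{Cap}A_\varepsilon\le2qS_1$. Thus

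$$\operatorname{Cap}A_\varepsilon\asymp S_1(\varepsilon).\tag{18}$$

Fix $\eta>0$ and choose $q$ so that $Cq^{-\alpha_0}\le\eta$ in Lemma 4. Choose a polynomial $\sum_pa_ps^{p-1}$ within $\eta$ of $q/(1+qs)$ on $[0,C_2]$. Its coefficients do not depend on $\varepsilon$. By the spectral theorem, Lemma 4 and (18),

$$\Big|\operatorname{Cap}A_\varepsilon-\sum_pa_pS_p(\varepsilon)\Big|\le C\eta\,S_1(\varepsilon).\tag{19}$$

Let $\overline S_p(\varepsilon)=\int_0^\varepsilon S_p(\varepsilon')\,d\varepsilon'$. It is positive and $O(\varepsilon)$. In the coordinates of the fins it is a finite sum of integrals as in Lemma 5, with $g=\varepsilon'$ and $h_i=1+\rho(x_i)/\theta(x_i)$. So each $\overline S_p$ has an equivalent of the form given in that lemma.

A bounded quotient of two such functions converges. Hence $\overline S_p/\overline S_1$ has a limit for every $p$. Integrating (19), we find that the upper and lower limits of

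$$\frac1{\overline S_1(\varepsilon)}\int_0^\varepsilon\operatorname{Cap}A_{\varepsilon'}\,d\varepsilon'$$

differ by at most $C\eta$. As $\eta$ is arbitrary, this quotient converges, and its limit is positive by (18).

By the case $p=1$ of Lemma 5, $\int_0^\varepsilon\operatorname{Cap}A_{\varepsilon'}\,d\varepsilon'\sim K'\varepsilon^{\kappa+1}L^m(\ln L)^n$, with $\kappa,m,n$ as in the statement. Since $\operatorname{Cap}A_\varepsilon$ is monotone, the monotone density theorem ([4], Section 1.7) gives (7) with $K=(\kappa+1)K'$. □

## 4. Proof of weak convergence

From now on $A_\varepsilon=\{V\le\varepsilon\}$, so that $A_0=\operatorname{Argmin}V$.

### 4.1. Proof of Theorem 3

STEP 1. Let $j=\dim A_0$. We use three standard facts [3]. The set $A_0$ contains a smooth $j$-dimensional disc. By uniformization, it is a finite union of Lipschitz images of $[0,1]^j$. By Łojasiewicz's inequality, there is $a>0$ such that $A_\varepsilon$ lies within distance $\varepsilon^a$ of $A_0$ for small $\varepsilon$.

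If $j\le d-3$, then $A_\varepsilon$ is covered by $C\varepsilon^{-aj}$ balls of radius $\varepsilon^a$. Hence $\operatorname{Cap}A_\varepsilon\le C\varepsilon^a$, and $\kappa>0$.

If $j=d-2$, then $A_\varepsilon$ contains a tube of radius $\varepsilon$ about a $k$-dimensional disc. The uniform probability on this tube has energy $O(L)$, so $\operatorname{Cap}A_\varepsilon\ge1/(CL)$ and $\kappa=0$. Since $A_0$ is polar, $\operatorname{Cap}A_\varepsilon\to0$. The only pair left by Theorem 2 is $(m,n)=(-1,0)$.

If $j\ge d-1$, then $\operatorname{Cap}A_0>0$.

STEP 2. For $x>0$ define, in cases (i) and (ii) respectively,

$$\varepsilon_t(x)=\Big(\frac{x\kappa^m}{KH(t)(\ln t)^m(\ln\ln t)^n}\Big)^{1/\kappa},\qquad\varepsilon_t(x)=e^{-KH(t)/x}.$$

Since $\ln H(t)\sim\ln t$, (7) gives $H(t)\operatorname{Cap}A_{\varepsilon_t(x)}\to x$. By Theorem 1, $P(M_t>\varepsilon_t(x))\to e^{-x}$. This proves (i) and (ii).

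In case (iii), Theorem 1 with $\varepsilon=0$ gives $P(M_t>0)\to0$, and $M_t$ is nonincreasing. □

### 4.2. Proof of Theorem 4

STEP 1 (The equilibrium measures). Let $D$ be compact and semialgebraic. Either $\operatorname{Cap}(A_\varepsilon\cap D)$ vanishes for small $\varepsilon$, or Theorem 2 applies to it. In both cases the bounded quotient $\operatorname{Cap}(A_\varepsilon\cap D)/\operatorname{Cap}A_\varepsilon$ has a limit $p(D)$.

Let $D^r$ be the closed $r$-neighborhood of $D$. The part of $\mu_{A_\varepsilon}$ outside $D^r$ has potential at most $Cr^{-k}\operatorname{Cap}A_\varepsilon=o(1)$ on $D$. By the definition of capacity and (4),

$$\mu_{A_\varepsilon}(D)\le\operatorname{Cap}(A_\varepsilon\cap D)\le(1+o(1))\,\mu_{A_\varepsilon}(D^r).$$

Every weak limit point $\pi$ of the normalized measures therefore satisfies

$$\pi(\operatorname{int}D)\le p(D)\le\pi(D).\tag{20}$$

Every compact set has arbitrarily small semialgebraic neighborhoods, so (20) determines $\pi$. Hence the normalized measures converge, and $\pi$ is carried by $A_0$.

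STEP 2 (The best point). The points $Y_t$ stay in the compact set $\{V\le V(x_0)\}$. It is thus enough to show that $\limsup P(Y_t\in D_1)\le\pi(D_1)$ for compact semialgebraic $D_1$ with $\pi(D_1)<1$.

Fix a closed ball whose interior contains $A_0$, and let $D_2$ be the set of its points at distance at least $r$ from $D_1$. By (20), $\liminf_{r\to0}p(D_2)\ge1-\pi(D_1)>0$. Take $r$ small, and put

$$M_t^i=\inf\{V(X_s):s\le t,\ X_s\in D_i\}.$$

For two sets at distance at least $r$ whose capacities tend to $0$, the sum of the equilibrium measures has potential at most $1+o(1)$. The capacity of the union is then equivalent to the sum of the capacities. Proposition 1 gives

$$P\big(M_t^1>\varepsilon_t(x_1),\ M_t^2>\varepsilon_t(x_2)\big)\to e^{-p(D_1)x_1-p(D_2)x_2}.$$

So, after a common increasing transformation, $M_t^1$ and $M_t^2$ converge to independent exponential variables with rates $p(D_1)$ and $p(D_2)$. Rate $0$ corresponds to the value $+\infty$. Since $Y_t\in D_1$ implies $M_t^1\le M_t^2$,

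$$\limsup_{t\to\infty}P(Y_t\in D_1)\le\frac{p(D_1)}{p(D_1)+p(D_2)} .$$

Let $r\to0$ and use (20). □

### 4.3. Proof of Remark 1(c)

Put $r=\varepsilon^{1/12}$ and

$$E_r=\{|y_i|\le r,\ |y_1y_2|\le r^3,\ |z_i|\le r^2\},$$

so that $A_\varepsilon\subset E_r\subset A_{5\varepsilon}$. Below, $j$ runs over the integers $j\ge0$ with $4^j\le1/r$.

For the lower bound, take the fin with $\theta\equiv r^2$, $W=\{y_1y_2=0\}$ and $\Psi(y,z)=(y,z,0)$. Lemma 3, applied to the indicator of $E_r$, and (5) give $\operatorname{Cap}E_r\ge w(E_r)/C$. The rectangles $\{2^{-j-1}r<y_1\le2^{-j}r,\ 0<y_2\le2^jr^2\}$ are disjoint and have area $r^3/2$. On the $j$th one $\lambda\le C(1+j)$. Hence $w(E_r)\ge C^{-1}r^3\sum_j(1+j)^{-1}$.

For the upper bound, the part $|y_2|\le|y_1|$ of $E_r$ is covered by the boxes

$$\{|y_1|\le2^{-j}r,\ |y_2|\le2^{j+1}r^2,\ |z_i|\le r^2\}.$$

Multiply a cutoff in $y$, supported in the doubled rectangle, by the function $\ln(2^{j+2}r^2/|z|)/\ln2^{j+1}$ truncated to $[0,1]$. The product equals $1$ on the $j$th box and has Dirichlet integral at most $Cr^3/(1+j)$, which bounds the capacity of the box. The other part of $E_r$ is symmetric.

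Thus $\operatorname{Cap}E_r\asymp r^3\ln\ln(1/r)$, that is, $\operatorname{Cap}A_\varepsilon\asymp\varepsilon^{1/4}\ln L$. □
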